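# Vapnik–Chervonenkis numbers of geodesic balls: rigidity, and a topological sphere theorem in high dimensions

Claude

*Autonomous unpublished manuscript*

For a complete connected smooth Riemannian manifold $M$ of dimension $k$, let $V(M)$ be the least $n$ such that the balls of $M$ shatter no set of $n$ points. If $k\ge3$, then $V(M)\ge k+2$, with equality if and only if $M$ is a Euclidean or hyperbolic space. The next value, $k+3$, is taken by the round sphere and also by a noncompact manifold of variable curvature. If $V(M)=k+r$ with $r\le k/4-2\log_2k-2$, then $M$ is $(k-2r-4)$-connected. Hence a compact $M$ with $V(M)\le 5k/4-2\log_2k-2$ is homeomorphic to a sphere. This last statement has content for $k\ge69$, and its threshold is best possible up to a constant factor.

## 1. Introduction

A class $\mathscr C$ of sets *shatters* a finite set $F$ if every subset of $F$ equals $C\cap F$ for some $C\in\mathscr C$. The *Vapnik–Chervonenkis number* $V(\mathscr C)$ is the least $n$ for which no $n$-point set is shattered, or $+\infty$ if there is no such $n$. It exceeds the VC dimension by one. Under measurability conditions, it controls the sample size needed to estimate an unknown law uniformly over $\mathscr C$ [15].

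Dudley [5] proved that the balls of $\mathbb R^k$ have $V=k+2$. Wenocur and Dudley derived this from the following result [17, Theorem 3.1]. If $H$ is an $m$-dimensional space of real functions on a set and $f\notin H$, then

$$V\big(\{\{f+h>0\}:h\in H\}\big)=m+1. \tag{1.1}$$

Throughout, $M$ is a complete connected $C^\infty$ Riemannian manifold without boundary, of dimension $k\ge2$. We write $V(M)$ for the number $V$ of the class of all balls $B(p,s):=\{x:d(p,x)<s\}$. Closed balls give the same number. Hyperbolic space has $V=k+2$ and the round sphere has $V=k+3$; see Bhusal, Do, Merkurjev, Miller and Wojtowytsch [3], who study balls as classifiers.

Counting parameters, as in [9] and its correction [6], gives $V(M)\ge k+2$. It gives no upper bound for nonlinear families: even the translates of a convex body in $\mathbb R^3$ can have $V=+\infty$ [11]. In low dimensions topology can supply upper bounds. For example, the balls of a given radius in a planar graph shatter at most four vertices [4].

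Here we ask the converse question: what does a small value of $V(M)$ say about $M$? In Section 2 we find all manifolds of dimension $k\ge3$ with $V(M)=k+2$. Sections 3 to 5 show that, for large $k$, a compact manifold not homeomorphic to a sphere has $V(M)$ at least about $5k/4$. No assumption is made on curvature, volume or injectivity radius. We know of no earlier result of either kind.

The idea of the second result is that nontrivial topology forces cut points of low nullity. Spheres centered near such points have singularities which move with the center, and this motion shatters additional points. Standard facts about geodesics and cut loci, for which see [13], are used without further reference.

## 2. The least value

**Definition.** Points $x_1,\dots,x_{k+1}$ *frame* the ball $B(p,s)$ if they lie at distance $s$ from $p$, none is a cut point of $p$, and the unit vectors $v_i$ at $p$ pointing to them are affinely independent.

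**Lemma 2.1.** *We always have $V(M)\ge k+2$. Suppose the same $k+1$ points frame both $B(p,s)$ and $B(p',s')$, and some $x$ satisfies $d(p,x)<s$ and $d(p',x)>s'$. Then $V(M)\ge k+3$.*

*Proof.* The map $(q,t)\mapsto(t-d(q,x_i))_i$ vanishes at $(p,s)$, where its differential has the independent rows $(v_i,1)$. So a frame is shattered by balls with center and radius arbitrarily close to $(p,s)$. Small balls have frames, which proves the first assertion. For the second, balls close to $B(p,s)$ contain $x$ and balls close to $B(p',s')$ do not. So the frame together with $x$ is shattered. ∎

**Theorem 2.2.** *Let $k\ge3$. Then $V(M)=k+2$ iff $M$ is isometric to $\mathbb R^k$ or to a hyperbolic space of some constant negative curvature.*

*Proof.* Hyperbolic balls are Euclidean balls in the Poincaré model, so sufficiency follows from [5] and Lemma 2.1. For the converse, suppose $V(M)=k+2$.

*The curvature is constant.* By Schur's theorem, it suffices to show that at each point $p$ all sectional curvatures $K$ agree. Otherwise there is a unit vector $w\in T_pM$ such that $K(u,w)$ is not constant as $u$ ranges over the unit sphere of $w^\perp$. This function of $u$ is even, hence not affine. So there are unit vectors $u_1,\dots,u_{k+1}\perp w$ for which the vectors $(1,u_i,K(u_i,w))$ are linearly independent.

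For unit vectors $v,w\in T_pM$ we have the standard expansion, locally uniform in $p$,

$$\varepsilon^{-2}d(\exp_p\varepsilon v,\exp_p\varepsilon w)^2=|v-w|^2-\tfrac13\varepsilon^2K(v,w)\,|v\wedge w|^2+O(\varepsilon^3).$$

Put $p':=\exp_p\varepsilon w$ and $x_i:=\exp_p\varepsilon v_i$, where $v_i=a_iw+(1-a_i^2)^{1/2}u_i$ and $a_i$ is chosen so that $d(p',x_i)=\varepsilon$. Then

$$a_i=\tfrac12-\tfrac18\varepsilon^2K(u_i,w)+O(\varepsilon^3).$$

Therefore $\det(1,v_i)$ is a nonzero constant times $\varepsilon^2\det(1,u_i,K(u_i,w))+o(\varepsilon^2)$. So the $x_i$ frame $B(p,\varepsilon)$ for small $\varepsilon$.

The same computation applies at $p'$, where the vectors corresponding to $w$ and $u_i$ tend to $-w$ and $u_i$. So the $x_i$ also frame $B(p',\varepsilon)$. Lemma 2.1, with $x=\exp_p(-\varepsilon w/2)$, gives a contradiction.

*The manifold is simply connected.* Otherwise take a shortest noncontractible loop at a point $p$, of length $2L$, with midpoint $x$. Its halves $\gamma_\pm$ are distinct minimizing geodesics from $x$ to $p$. If the curvature is positive, $L$ is at most half the diameter of the universal cover.

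Fix a small $\delta>0$. The points $\gamma_\pm(\delta)$ are not cut points of $x$ or $p$. Near them, distances to $x$ and $p$ can therefore be computed in the universal cover. For small $\eta\in(0,\delta)$, the boundaries of $B(x,\delta)$ and $B(p,L-\delta+\eta)$ thus meet near $\gamma_\pm(\delta)$ in small $(k-2)$-spheres $C_\pm$, rotationally symmetric about $\gamma_\pm$.

Seen from $x$ or from $p$, the sets $C_+$ and $C_-$ are disjoint hyperplane sections of the sphere of directions. So the $k$ vertices of a regular simplex in $C_+$, together with one point of $C_-$, frame both balls. Lemma 2.1, applied with the point $x$, again gives a contradiction.

Finally, $M$ is not a round sphere, since caps shatter the $k+2$ vertices of an inscribed regular simplex. ∎

The following example shows that constancy of curvature already fails at the next value of $V$.

**Proposition 2.3.** *Let $k\ge3$, let $n\ge2$ be an integer, and let $g$ be the metric of curvature $-1$ on $\mathbb H^{k-1}$. Let $M_n$ be $\mathbb R\times\mathbb H^{k-1}$ with the complete metric $dt^2+n^{-2}\cosh^2t\;g$. Then $M_n$ has variable curvature and $V(M_n)\le k+n+1$. In particular, $V(M_2)=k+3$.*

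*Proof.* Planes containing $\partial_t$ have curvature $-1$, and planes tangent to $\{t=0\}$ have curvature $-n^2$.

Let $\alpha:=d_g(x,p)/n$. The distance from $(t,x)$ to $(t_0,p)$ equals the distance from $(t,\alpha)$ to $(t_0,0)$ in the hyperbolic plane $dt^2+\cosh^2t\,d\alpha^2$. It is therefore less than $s$ iff

$$\cosh\alpha<z:=\frac{\cosh s+\sinh t\sinh t_0}{\cosh t\cosh t_0}.$$

Since $z>-1$, this is equivalent to $\cosh n\alpha<T_n(z)$, where $T_n$ is the Chebyshev polynomial.

Now $z$ is a linear form in $\operatorname{sech}t$ and $\tanh t$, whose squares sum to $1$, and $T_n$ has the parity of $n$. So $T_n(z)$ lies in the $(n+1)$-dimensional space of forms of degree $n$ in these two functions. In the hyperboloid model,

$$\cosh n\alpha=p_0x_0-\sum_{i=1}^{k-1}p_ix_i,\qquad p_0>0.$$

After division by $p_0$, every ball has the form $\{-x_0+h>0\}$, with $h$ in a fixed space of dimension $k+n$. Apply (1.1), and for $n=2$ also Lemma 2.1 and Theorem 2.2. ∎

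## 3. Parallel affine subspaces, and realizable families

By (1.1), a translate of a $\rho$-dimensional space of functions shatters at most $\rho$ points. A union of $2\rho$ such translates can shatter twice as many. The construction below uses matrices of Lawrence type with a staircase of signs. This device is borrowed from Ramírez Alfonsín's work on a problem of McMullen [12].

**Lemma 3.1.** *For every integer $\rho\ge1$ there are a linear map $L:\mathbb R^\rho\to\mathbb R^{2\rho}$ and vectors $g_0,\dots,g_{2\rho-1}$ such that every open orthant of $\mathbb R^{2\rho}$ meets one of the sets $g_l+L(\mathbb R^\rho)$.*

*Proof.* Let $n:=2\rho$. For integers $r\ge0$, define signs $s_r(1),\dots,s_r(n)$ by $s_r(1)=1$ and

$$s_r(i)s_r(i+1)=\begin{cases}+1&\text{if } i-1-2r>0,\\-1&\text{otherwise.}\end{cases}$$

Put $s_{r+1/2}:=s_r$. For $r=0,\frac12,1,\dots,\rho-\frac12$ let $h_r(i):=s_r(i)T^{ri}$, where $T$ is large. Let $L$ have columns $h_0,h_1,\dots,h_{\rho-1}$, and let the $g_l$ be the vectors $\pm h_{r+1/2}$, $r=0,\dots,\rho-1$.

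Suppose that $\{1,\dots,n\}$ is divided into consecutive nonempty intervals $I_1,\dots,I_q$, that $r_1<\dots<r_q$, and that a sign vector $\sigma$ agrees with $s_{r_a}$ or with $-s_{r_a}$ on each $I_a$. Then $\sigma$ is the sign vector of a combination $\sum_a\pm T^{\beta_a}h_{r_a}$. Indeed, choose the $\beta_a$ so that consecutive lines $i\mapsto r_ai+\beta_a$ cross at the half-integer between the corresponding intervals. On $I_a$, the $a$th term then exceeds each other term in absolute value by a factor of at least $T^{1/4}$.

Now let $\sigma$ be arbitrary, and put $b_i:=\sigma_i\sigma_{i+1}$. Define $r(1):=0$. Let $r(i+1):=r(i)$ if $b_i=s_{r(i)}(i)s_{r(i)}(i+1)$, and let $r(i+1):=r(i)+1$ otherwise. The numbers $X_i:=i-1-2r(i)$ satisfy $X_1=0$ and

$$X_{i+1}=X_i+b_i\ \text{ if }X_i>0,\qquad X_{i+1}=X_i-b_i\ \text{ if }X_i\le0. \tag{3.1}$$

Note that $X_n$ is odd. If $X_n>0$, then $r(n)\le\rho-1$, so the orthant of $\sigma$ meets $L(\mathbb R^\rho)$. By scaling, it meets every translate of this space.

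If $X_n<0$, let $i_0$ be the last index with $X_{i_0}=0$. Then $X_i<0$ for all $i>i_0$. Omit the increase of $r$ at step $i_0$ and continue by the same rule, obtaining new sequences $r'(i)$ and $X'_i$. We have $X'_{i_0+1}=1=-X_{i_0+1}$, so (3.1) gives $X_i'=-X_i$ for all $i>i_0$. Hence $r'(n)\le\rho-1$.

Assign the index $r(i_0)+\frac12$ to the positions $i>i_0$ with $r'(i)=r(i_0)$, and the index $r'(i)$ to all other positions. This makes $\sigma$ the sign vector of a positive multiple of some $g_l$ plus an element of $L(\mathbb R^\rho)$. ∎

**Definition.** A family $\mathscr F$ of real functions on a set $\Omega$ is *realizable* if the following holds. For all $f_1,\dots,f_n\in\mathscr F$ and every finite $\Omega_0\subset\Omega$, there are points $x_i\in M$ and balls $B_\omega$, $\omega\in\Omega_0$, such that $x_i\in B_\omega$ when $f_i(\omega)>0$, and $x_i\notin B_\omega$ when $f_i(\omega)<0$.

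If $n$ members of a realizable family take all $2^n$ strict sign patterns, then $V(M)>n$. Realizability is preserved by any substitution for $\omega$, and by replacing a function with one of the same sign. Since only finitely many strict inequalities occur at a time, it is also preserved under pointwise limits of indexed families. For this it suffices that each $\omega$ eventually lies in the domain. In particular, pointwise limits of positive multiples of members may be adjoined to $\mathscr F$.

**Lemma 3.2.** *Let $N=2\rho-1$ and $e\ge3\rho-1$. Let $\mathscr F$ be a realizable family of functions of $(\xi,\tau)$, where $\xi\in\mathbb R^e$ and $\tau$ ranges over some set, and let $\mathscr F$ contain all affine functions of $\xi$. Suppose $f_1,\dots,f_N\in\mathscr F$ have common zeros $(a_l,\tau_l)$, $l=0,\dots,N$, such that*

*(i) the space $D$ spanned by the vectors $a_l-a_0$ has dimension $N$;*

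*(ii) for each $l$, the $f_i(\cdot,\tau_l)$ are $C^1$ near $a_l$, and their differentials at $a_l$ are linearly independent on $D$.*

*Then $V(M)>e+\rho$.*

*Proof.* Choose affine coordinates $\xi=(\xi^1,\xi^2,\xi^3)\in\mathbb R^N\times\mathbb R^\rho\times\mathbb R^{e-N-\rho}$ in which every $a_l$ lies in the first factor. Take $L$ and the $g_l$ from Lemma 3.1. By (i) there is an affine map $\alpha:\mathbb R^N\to\mathbb R^{2\rho}$ with $\alpha(a_l)=g_l$. Consider the $e+\rho$ components of

$$f=(f_1,\dots,f_N),\qquad \varepsilon\alpha(\xi^1)+L\xi^2,\qquad \xi^3 .$$

Let $\sigma^1,\sigma^2,\sigma^3$ be sign vectors for these three groups. Choose $l$ and $\eta$ so that $g_l+L\eta$ has signs $\sigma^2$. Put $\tau=\tau_l$, $\xi^2=\varepsilon\eta$ and $\xi^3=\varepsilon\sigma^3$. By (ii) and the implicit function theorem, we can solve $f=\varepsilon\sigma^1$ for $\xi^1$, with $\xi^1\to a_l$ as $\varepsilon\to0$. For small $\varepsilon>0$ all signs are then as prescribed. There are finitely many patterns, so one $\varepsilon$ serves for all. ∎

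## 4. Balls centered near a cut locus

For a unit vector $v\in S_xM$, let $\gamma_v$ be its geodesic and $\operatorname{cut}(v)\in(0,\infty]$ its cut time. The cut time is continuous on the unit tangent bundle $SM$. If it is finite, call $v$ a *cut vector*. Its *nullity* is then the dimension of the kernel of $d\exp_x$ at $\operatorname{cut}(v)v$. We regard this kernel as a subspace of $T_v(S_xM)$.

For $p\ne x$, let $\Lambda(x,p)\subset S_xM$ be the set of initial vectors of minimizing geodesics from $x$ to $p$. For $v\in\Lambda(x,p)$, let $v'\in S_pM$ be the initial vector of the reversed geodesic. If $p$ is a cut point of $x$, every such $v$ and $v'$ has cut time $d(x,p)$, and $v$ and $v'$ have the same nullity. The first variation formula states that, as $\varepsilon\downarrow0$,

$$d(\exp_x\varepsilon y,\exp_p\varepsilon q)=d(x,p)-\varepsilon\max_{v\in\Lambda(x,p)}\big(\langle v,y\rangle+\langle v',q\rangle\big)+o(\varepsilon).\tag{4.1}$$

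The next lemma, and its combination with Sard's theorem, follow ideas of Warner [16] and of Itoh and Tanaka [8]. Round spheres of minimizing directions, as in Theorem 4.2, are familiar from Blaschke manifolds [2].

**Lemma 4.1.** *Let $v_0$ be a cut vector of nullity $i\ge1$. There is a smooth function $\theta$ near $v_0$ in $SM$ such that, at every nearby cut vector $v\in S_xM$ of nullity $i$, we have $\theta(v)=\operatorname{cut}(v)$, and the differential of*

$$\Phi(v):=(x,\gamma_v(\theta(v)))$$

*has as its kernel the kernel of $d\exp_x$ at $\operatorname{cut}(v)v$.*

*Proof.* Let $\Pi$ be a small hypersurface, with fixed coordinates, crossing $\gamma_{v_0}$ transversally at time $\operatorname{cut}(v_0)/2$. Let $z(v)$ be the nearby point where $\gamma_v$ crosses it. For $(v,t)$ near $(v_0,\operatorname{cut}(v_0))$, the function

$$E(z):=d(x,z)+d(z,\gamma_v(t)),\qquad z\in\Pi,$$

is smooth and has a critical point at $z(v)$. Let $S(v,t)$ be its Hessian there. At $t=\operatorname{cut}(v)$ this critical point is a minimum, and $\dim\ker S$ is the nullity of $v$.

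The matrix $\partial_tS$ is negative definite. Indeed, on the normal space to $\gamma_v$ at $z(v)$, the Hessian of the distance from $\gamma_v(t)$ has $t$-derivative $-(Y^{\mathsf T}Y)^{-1}$. Here $Y=Y(t)$ is the Jacobi tensor which vanishes at $z(v)$ and has derivative the identity there.

Let $\sigma(v,t)$ be the sum of the $i$ smallest eigenvalues of $S$. It is smooth near $(v_0,\operatorname{cut}(v_0))$, and $\partial_t\sigma<0$. Define $\theta$ by $\sigma(v,\theta(v))=0$. Then $\theta(v)=\operatorname{cut}(v)$ at nearby cut vectors of nullity $i$.

Fix such a $v$, and vary it in a direction $\dot v$ in the kernel of $d\exp_x$, keeping $x$ and $t=\operatorname{cut}(v)$ fixed. The endpoint $\gamma_v(t)$ is stationary. Hence $\dot z\in\ker S$ and $\dot S=D^3E(\dot z,\cdot,\cdot)$.

At a minimum, the cubic form $D^3E(u,u,u)$ vanishes for $u\in\ker S$. By polarization, so does the trilinear form on $\ker S$. Thus $\dot\sigma$, which is the trace of $\dot S$ on $\ker S$, is zero. So $d\theta(\dot v)=0$, and $d\Phi(\dot v)=0$.

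Conversely, suppose $d\Phi(\dot v)=0$. Then $\dot v$ is tangent to $S_xM$. The second component of $d\Phi(\dot v)$ is the sum of $d\exp_x(t\dot v)$ and $d\theta(\dot v)\dot\gamma_v(t)$. These are orthogonal by the Gauss lemma, so both vanish. ∎

**Theorem 4.2.** *Suppose $M$ has cut vectors, and that their least nullity $j$ is at most $k-2$. Put $m:=k-1-j$. Then there are $x\in M$, a neighborhood $W$ of $0$ in $\mathbb R^m$, and smooth families of vectors $b(w)\in T_xM$ and surjective linear maps $B(w):T_xM\to\mathbb R^{j+1}$, with $B(w)b(w)=0$, such that:*

*(a) the map $v(w,\lambda):=b(w)+B(w)^{\mathsf T}\lambda$ is a local diffeomorphism from $W\times S^j$ into $S_xM$;*

*(b) the functions*

$$h_y(w,z,c):=\langle b(w),y\rangle+|B(w)y+z|+c,\qquad y\in T_xM, \tag{4.2}$$

*form a realizable family on $W\times\mathbb R^{j+1}\times\mathbb R$.*

*Proof.* The set $U$ of cut vectors of nullity $j$ is open in $SM$, since nullity is upper semicontinuous. Fix $v_0\in U$, with base point $x$. Call a cut point $p$ of $x$ *good* if $\Lambda(x,p)\subset U$.

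By Lemma 4.1, the cut points which are not good lie in countably many images, under smooth maps defined on open subsets of $S_xM$, of sets on which the rank is at most $k-2-j$. The image under a $C^\infty$ map of a set on which its rank is at most $\nu$ has Hausdorff dimension at most $\nu$ [7, 3.4.3]. So these cut points form a set of $m$-dimensional measure zero.

*The case $j\ge1$.* By Lemma 4.1, the cut time is smooth on $U$, and the map $\Phi:U\to M\times M$ taking a vector to its base point and cut point has constant rank $2k-1-j$. So $\Phi$ maps a neighborhood of $v_0$ submersively onto a submanifold $\Sigma$ of codimension $j+1$. The distance $d$ is smooth on $\Sigma$, since $d\circ\Phi=\operatorname{cut}$.

The first projection $\Sigma\to M$ is a submersion. So is the second, because $v\mapsto v'$ is a smooth involution of $U$. Hence $\Sigma_x:=\{p:(x,p)\in\Sigma\}$ is an $m$-manifold, and it contains a good point $p_0$. All points of $\Sigma_x$ near $p_0$ are good, by compactness and the openness of $U$. Parametrize them as $p(w)$, $w\in W$.

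Let $p=p(w)$ and $v\in\Lambda(x,p)$. Apply (4.1) in two opposite directions tangent to $\Sigma$. It shows that

$$(y,q)\mapsto-\langle v,y\rangle-\langle v',q\rangle$$

agrees on $T_{(x,p)}\Sigma$ with the differential of $d|_\Sigma$. So all the pairs $(v,v')$ lie in an affine space of dimension $j+1$. This space is a translate of the normal space of $\Sigma$, and it depends smoothly on $w$. It projects injectively into both $T_xM$ and $T_pM$, since both projections of $\Sigma$ are submersions.

Thus $\Lambda(x,p)$ lies in the intersection of $S_xM$ with an affine $(j+1)$-space. Since $p$ is good, $\Lambda(x,p)=\Phi^{-1}(x,p)$ is a compact $j$-manifold. It is therefore a whole round $j$-sphere, which we write as

$$\Lambda(x,p(w))=\{b(w)+B(w)^{\mathsf T}\lambda:\lambda\in S^j\}.$$

On this sphere $v'$ is an injective affine function of $\lambda$. Since $\Phi(v(w,\lambda))=(x,p(w))$, the map in (a) is an immersion between manifolds of equal dimension. This proves (a) for $j\ge1$.

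*The case $j=0$.* Now $\exp_x$ is a local diffeomorphism at $\operatorname{cut}(v_0)v_0$. A local inverse, followed by normalization, maps the cut points belonging to vectors near $v_0$ onto an open subset of $S_xM$. So these cut points have positive $(k-1)$-dimensional measure.

A good cut point is reached by at least two minimizing geodesics, each of which gives a smooth local branch of the distance from $x$. Three distinct unit vectors are affinely independent. So the good points reached by three or more lie in countably many submanifolds of codimension two. Hence some good point $p_0$ is reached by exactly two.

Near $p_0$ we have $d(x,\cdot)=\min(d_+,d_-)$, and $\{d_+=d_-\}$ is a smooth hypersurface transverse to both geodesics. Parametrize it as $p(w)$. Then $\Lambda(x,p(w))=\{v_+(w),v_-(w)\}$, both maps $v_\pm$ are local diffeomorphisms, and $v_+'\ne v_-'$. Put $b:=(v_++v_-)/2$ and $B^{\mathsf T}:=(v_+-v_-)/2$. This gives (a).

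In both cases, $\lambda\mapsto\langle v',q\rangle+c_1$ runs through all affine functions $\langle\lambda,z\rangle+c$ as $q\in T_{p(w)}M$ and $c_1\in\mathbb R$ vary. Consider the ball with center $\exp_{p(w)}\varepsilon q$ and radius $d(x,p(w))+\varepsilon c_1$. By (4.1), its radius minus the distance from its center to $\exp_x\varepsilon y$ is $\varepsilon h_y(w,z,c)+o(\varepsilon)$. This proves (b). ∎

## 5. The sphere theorem

**Theorem 5.1.** *Let $\rho$ be an integer with $1\le\rho\le k/4-2\log_2k$. If $M$ has a cut vector of nullity less than $k-2\rho$, then $V(M)>k-2+\rho$.*

*Proof.* Use the notation of Theorem 4.2, and put $N:=2\rho-1$. Our hypotheses give

$$N\le m-1,\qquad N\le(k-2)/2,\qquad 3\rho-1\le k-2.$$

If $b$ is not identically zero, move the origin of $W$ so that $b(0)\ne0$. Let $Y$ be the orthogonal complement of $b(0)$ and the rows of $B(0)$. There are three cases.

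*Case 1: $b(0)\ne0$ and $j\ge1$.* Let $\lambda_0:=(1,0,\dots,0)$. Give $y\in T_xM$ the linear coordinates $(s,g,t,y')$, where

$$s=\langle v(0,\lambda_0),y\rangle,\qquad (g,t)=B(0)y\in\mathbb R\times\mathbb R^j,$$

and $y'$ is the projection of $y$ on $Y$. Here $\dim Y=m-1$.

By (a), the pairing $\langle\partial_wv(0,\lambda_0)w,y\rangle$ between $\mathbb R^m$ and $\{s=0,\ t=0\}$ is nondegenerate. Restrict $w$ to the hyperplane annihilating the vector with coordinates $(0,1,0,0)$. Identify this hyperplane with $Y\cong\mathbb R^{m-1}$, so that the pairing becomes $\langle w,y'\rangle$.

In (4.2), take the point $(\delta^2s,g,\delta t,y')$ and the parameters $\delta^2w$, $z=(\tau,\delta\tau u)$ and $c=-|z|$, where $g\ge0$, $\tau>0$ and $u\in\mathbb R^j$. Divide by $\delta^2$ and let $\delta\to0$. We obtain the realizable family

$$s+\langle w,y'\rangle+\frac{|t+\tau u|^2}{2(\tau+g)}-\frac{\tau|u|^2}{2}$$

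of functions of $\xi=(w,u)\in\mathbb R^{k-2}$ and $\tau$. For $g=0$ the expression equals $s+\langle w,y'\rangle+\langle t,u\rangle+|t|^2/(2\tau)$. Multiplying $(s,t,y')$ by $\varepsilon$, dividing by $\varepsilon$ and letting $\varepsilon\to0$, we may adjoin all affine functions of $\xi$.

For $1\le i\le N$, let $f_i$ be the member with $s=0$, $g=i$, $|t|^2=2$, and $y'$ the $i$th basis vector. At $u=0$ it equals $w_i+1/(\tau+i)$. Choose distinct positive $\tau_0,\dots,\tau_N$. Let $a_l$ have $w_i=-1/(\tau_l+i)$ for $i\le N$, and all other coordinates zero.

A nontrivial linear combination of $1$ and the functions $1/(\tau+i)$ has at most $N$ zeros, so the $a_l$ are affinely independent. The Jacobian of the $f_i$ on $D$ is the identity. Lemma 3.2 applies with $e=k-2$.

*Case 2: $b(0)\ne0$ and $j=0$.* Here (4.2) is the maximum of the two functions $\langle v_\pm(w),y\rangle+c_\pm$, with $c_\pm$ arbitrary. The vectors $v_\pm(0)$ are independent, and $\dim Y=k-2$. By (a), each of the maps $dv_\pm(0)$, followed by projection on $Y$, is onto. Restrict $w$ to a hyperplane on which both are bijective, and use the first to identify this hyperplane with $Y$.

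Take $y$ with $\langle v_\pm(0),y\rangle=\delta s_\pm$ and projection $y'$ on $Y$. Take the parameters $\delta w$, $c_+=0$ and $c_-=\delta\tau$. Dividing by $\delta$ and letting $\delta\to0$, we obtain the realizable family

$$\max\big(s_++\langle w,y'\rangle,\ s_-+\tau+\langle Jw,y'\rangle\big),\qquad w\in\mathbb R^{k-2},\ \tau\in\mathbb R,$$

where $J$ is invertible. Letting $s_-\to-\infty$ adjoins all affine functions of $w$.

Choose a basis in which $J$ is block triangular, with blocks of size one or two, each having a nonzero diagonal entry. There are at least $(k-2)/2\ge N$ blocks. Select one such entry from each of $N$ blocks. After renumbering, the leading $N\times N$ submatrix $J_N$ is triangular, with nonzero diagonal entries $\kappa_i$. Rescaling the basis makes its other entries as small as we please.

Our family contains the functions

$$f_i:=\max\big(w_i,\ (Jw)_i+\tau+s_i\big),\qquad s_i:=\begin{cases}\frac12-i&\text{if }\kappa_i>0,\\-N-1&\text{if }\kappa_i<0,\end{cases}$$

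for $1\le i\le N$. Suppose first that $J_N$ is diagonal. Put $\tau_l:=l$, and define $a_l\in\mathbb R^N\times\{0\}$ by

$$(a_l)_i:=-(l+s_i)/\kappa_i\ \text{ for } i\le l,\qquad (a_l)_i:=0\ \text{ for } i>l.$$

At $(a_l,\tau_l)$, one entry of each maximum is zero and the other is negative. So the $f_i$ vanish there and are smooth nearby, with invertible diagonal Jacobian on $\mathbb R^N\times\{0\}$. Also $a_0=0$ and $(a_l)_l\ne0$ for $l\ge1$, so the $a_l$ are affinely independent.

By the inverse function theorem, such zeros persist in $\mathbb R^N\times\{0\}$ when the off-diagonal entries of $J_N$ are small. Lemma 3.2 applies with $e=k-2$.

*Case 3: $b\equiv0$.* Now $Y=\ker B(0)$ has dimension $m$. In (4.2) take the parameter $\delta w$ and the point $y=y_0+y'/\delta$, where $y'\in Y$ and $B(0)y_0=t$. Letting $\delta\to0$, we obtain the realizable family

$$|z+t+A(w,y')|+c,\qquad A(w,y'):=(dB(0)w)\,y'\in\mathbb R^{j+1}.$$

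By (a), the bilinear form $\langle\lambda,A\rangle$ on $\mathbb R^m\times Y$ is nondegenerate for every $\lambda\ne0$.

If $j=0$, put $z=0$ and $c=-1$. The $2m$ functions $|w_i\pm\frac12|-1$ belong to the family and take all sign patterns. So $V(M)>2k-2$, which suffices.

Let $j\ge1$. By Adams, Lax and Phillips [1], a linear space of real $m\times m$ matrices whose nonzero members are all invertible has dimension at most $8\alpha+2^\beta$, where $m$ is an odd multiple of $2^{4\alpha+\beta}$ and $0\le\beta\le3$. Hence $j\le2\log_2k+1$, and

$$N\le\frac{k-1-3j}{2}=\frac m2-j. \tag{5.1}$$

Put $c=-1$ and $z=(1,u)/|(1,u)|$, where $u\in\mathbb R^j$. For each $u$, change the variable $w$ linearly so that $\langle(1,u),A(\cdot,y')\rangle$ becomes $\langle w,y'\rangle$. Scaling $(t,y')$ down to zero shows that we may adjoin all affine functions of $\xi=(w,u)\in\mathbb R^{k-1}$.

At $u=0$, the components of $A$ are $\langle w,y'\rangle,\langle w,J_1y'\rangle,\dots,\langle w,J_jy'\rangle$, where $J_1$ has no real eigenvalue. Take $t=0$ and $y'=y_i$, and replace $|z+A|-1$ by $f_i:=|z+A|^2-1$, which has the same sign. At $u=0$,

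$$f_i=2\langle w,y_i\rangle+\langle w,y_i\rangle^2+q_{y_i}(w),\qquad q_y(w):=\sum_{\nu=1}^j\langle w,J_\nu y\rangle^2 .$$

It remains to choose the $y_i$. Put $J_1$ in block triangular form, with all blocks of size two. Let $F$ be spanned by one basis vector from each block. Then $\dim F=m/2$ and $F\oplus J_1F=Y$. So $y\mapsto\langle\cdot,J_1y\rangle|_{F^\perp}$ is injective on $F$.

Suppose $y,\tilde y\in F$ and $q_{\tilde y}=q_y$ on $F^\perp$. Then $\langle\cdot,J_1\tilde y\rangle$ vanishes on the null space of $q_y|_{F^\perp}$, which has codimension at most $j$ in $F^\perp$. Thus the fibers of the polynomial map $y\mapsto q_y|_{F^\perp}$ on $F$ have dimension at most $j$. Its image therefore spans at least $m/2-j$ dimensions. By (5.1), generic $y_1,\dots,y_N\in F$ are linearly independent and have linearly independent forms $q_{y_i}|_{F^\perp}$.

Near $w=0$, the common zeros of the $f_i$ in $\{u=0\}$ form a connected analytic submanifold $Z\subset\mathbb R^m$ of codimension $N$. Its tangent space $T_0Z$ is $\{y_1,\dots,y_N\}^\perp\supset F^\perp$.

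We claim that $Z$ lies in no hyperplane. A linear form vanishing on $Z$ vanishes on $T_0Z$, so it equals $\sum_ic_i\langle\cdot,y_i\rangle$. The second order terms along $Z$ then give $\sum_ic_iq_{y_i}=0$ on $T_0Z$. Hence all $c_i=0$.

Consequently, for each $l$ the determinant

$$\det\big(df_i(a_l)(a_{l'}-a_l)\big)_{1\le i\le N,\ l'\ne l}$$

is an analytic function of $(a_0,\dots,a_N)\in Z^{N+1}$ which is not identically zero. Choose a point at which all $N+1$ determinants are nonzero. Lemma 3.2 applies with $e=k-1$. ∎

**Theorem 5.2.** *Suppose $V(M)=k+r$, where $r\le k/4-2\log_2k-2$. Then $\pi_i(M)=0$ for $1\le i\le k-2r-4$.*

*Proof.* By Lemma 2.1, $r\ge2$. Theorem 5.1, with $\rho=r+2$, shows that every cut vector has nullity at least $n:=k-2r-4$.

Choose nearby points $x\ne p$ which are not conjugate along any geodesic. Every geodesic from $x$ to $p$, except the unique minimizing one, passes its cut point. It therefore contains in its interior a conjugate point of multiplicity at least $n$, and has index at least $n$.

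The space of paths from $x$ to $p$ has the homotopy type of a CW complex with one cell of dimension $i$ for each geodesic of index $i$ [10, Theorem 17.3]. So it has one $0$-cell and no other cell of dimension below $n$. It is thus $(n-1)$-connected, and $M$ is $n$-connected. ∎

**Corollary 5.3.** *If $M$ is compact and*

$$V(M)\le\tfrac54k-2\log_2k-2,$$

*then $M$ is homeomorphic to $S^k$.*

*Proof.* By Theorem 5.2, $M$ is $\lfloor k/2\rfloor$-connected. By the Hurewicz theorem and Poincaré duality, it is a homotopy sphere. Lemma 2.1 and the hypothesis force $k\ge5$, and a smooth closed homotopy sphere of dimension at least five is homeomorphic to $S^k$ [14]. ∎

The round sphere satisfies the hypothesis of Corollary 5.3 exactly when $k\ge69$. By Theorem 2.2, no compact manifold satisfies it for smaller $k$.

Real projective space shows that the threshold has the right order. Its balls are the sets $\{x:|\langle x,p\rangle|>c\}$. Once unit representatives of the points are fixed, these are unions of two half-spaces of $\mathbb R^{k+1}$. Half-spaces of $\mathbb R^{k+1}$ shatter at most $\nu:=k+2$ points. By the Sauer–Shelah bound, unions of two of them cut at most $(en/\nu)^{2\nu}$ subsets from $n\ge\nu$ points. For $n=10\nu$ this is less than $2^n$, so

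$$V(\mathbb{RP}^k)\le10(k+2).$$

We do not know the best constant in place of $5/4$. Nor do we know whether a compact manifold satisfying the hypothesis of Corollary 5.3 must be round. Proposition 2.3 shows that, without compactness, the curvature need not be constant.
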